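# The Exact Finite Sample Rate of Plug-in AURC Estimators and the Minimax Risk of AURC Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Area Under the Risk-Coverage Curve (AURC) is the standard summary of a selective classifier. Zhou et al. (2025) wrote its population version as a reweighted risk and stated that two plug-in estimators converge at rate $\mathcal O(\sqrt{\ln(n)/n})$ for square-integrable losses. We determine the $L^p$ error of both estimators for every $1\le p<\infty$, every sample size and every distribution with a continuous confidence score. The upper and lower bounds match up to factors that depend only on $p$. We also determine the minimax risk. With $q<2$ moments it is of order $n^{1/q-1}\ln n$. With two moments the minimax root mean squared error is $(\ln n-\Theta(\ln\ln n))/\sqrt n$, and the earlier rate can fail even for a fixed classifier with cross-entropy loss. With more than two moments the plug-in estimators attain the exact asymptotic minimax constant. For the 0/1 loss we compute this constant: the minimax mean squared error is asymptotic to $\kappa/n$ with $\kappa\approx0.542$.

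## 1 Introduction

Where a wrong prediction is costly, a classifier may be allowed to abstain on inputs with a low confidence score. Lowering the confidence threshold increases the *coverage* and changes the *selective risk*, which is the mean loss on accepted inputs (El-Yaniv and Wiener, 2010). The AURC averages the selective risk over all coverage levels (Geifman et al., 2019). It is computed from test sets and from training batches, so its accuracy matters at small as well as large sample sizes.

Zhou et al. (2025) showed that the population AURC is $A=\mathbb E[\alpha L]$. Here $L$ is the loss, $\beta$ is the percentile of the confidence score, and $\alpha=-\ln(1-\beta)$. Their main result, Proposition 3.6, gives the rate $\mathcal O(\sqrt{\ln(n)/n})$ for two plug-in estimators when $\mathbb EL^2<\infty$. Related literature gives root-$n$ limit theorems for fixed distributions under further regularity conditions (Section 2). These results do not determine the error at a given $n$, or the best error attainable over a moment class.

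We answer both questions.

1. **The exact rate.** Theorem 3.6 gives matching upper and lower bounds on the $L^p$ error of both estimators. It requires only that $L$ and $\alpha L$ be integrable. For the usual empirical AURC $\hat A_n$ and $p=2$, it reads
$$\mathbb E(\hat A_n-A)^2\asymp\frac1n\inf_{b\in\mathbb R}\mathbb E\big[a_n(\beta)^2(L-b)^2\big],\qquad a_n(v)=\frac1n+\sum_{j=1}^{n-1}\frac{v^j}{j},$$
with absolute constants, for all $n\ge2$.
2. **The minimax risk.** Theorem 3.8 gives the minimax rate under a bound on any moment of order $q>1$, with the exact leading constant for $q\ge2$. Proposition 4.1 evaluates the constant for bounded losses.
3. **The case of two moments.** Here the plug-in estimators have worst-case error $(\ln n+\mathcal O(1))/\sqrt n$. This is optimal to first order, and capping the largest weights improves the second-order term. Proposition 4.2 shows that the rate of Zhou et al. needs a stronger hypothesis than the one stated.

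## 2 Related Work

**AURC estimation:** Franc et al. (2023) studied the empirical AURC and a surrogate for it. We take the population formula and both weight estimators from Zhou et al. (2025). Their proof separates the error of the estimated weights from the Monte Carlo error of $n^{-1}\sum_i\alpha_iL_i$. They bound the first by $\sqrt{\ln(n)/n}$ and the second by $n^{-1/2}$. The second bound requires $\mathbb E[\alpha^2L^2]<\infty$, which does not follow from $\mathbb EL^2<\infty$. Eq. (19) below shows that the first term needs no logarithm.

**Rank-weighted averages:** The plug-in estimators are linear functions of concomitants of order statistics (Yang, 1981). Gribkova and Zitikis (2017) prove asymptotic normality for unbounded weights, assuming growth conditions and a regression function of locally bounded variation. The AUTOC estimator of Yadlowsky et al. (2021) has the form of $\hat A_n$ minus a sample mean. They prove a central limit theorem under bounded variation and bounded conditional variance. Guan (2026) obtains a linearization and the efficiency bound under four moments and a condition on the regression function. For ordinary L-statistics, Mason and Shorack (1992) characterize asymptotic normality. The root-$n$ rate for regular distributions and the influence function in Section 3.5 are therefore known. Our contributions are the two-sided finite sample bounds and the global minimax results.

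**Proof techniques:** We use the projection method (Hájek, 1968; Stigler, 1969), first and second differences of symmetric statistics (Efron and Stein, 1981; van Zwet, 1984), and the van Trees inequality (Gill and Levit, 1995). Hardy operators related to ours appear in the study of hazard rates (Efron and Johnstone, 1990). Our two-point lower bound adapts the usual one for heavy-tailed means (Devroye et al., 2016). Capping weights is familiar from importance sampling (Ionides, 2008).

## 3 Finite Sample Evaluation of Selective Classifiers

### 3.1 Problem Setting

Fix a classifier $f$, a confidence score function $g$ and a loss $\ell$. For $(x,y)\sim P$, put $S=g(x)$ and $L=\ell(f(x),y)$. We assume that $S$ has no atoms, as formula (1) requires. If ties are broken at random, our results apply to the resulting score.

Let $\beta$ be the distribution function of $S$ evaluated at $S$, so that $\beta$ is uniform on $(0,1)$. The population AURC is
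$$A=\mathbb E[\alpha L],\qquad \alpha=-\ln(1-\beta).\tag{1}$$
Throughout, $\mathbb E[(1+\alpha)|L|]<\infty$ and $n\ge2$. We write $Z=(\beta,L)$, $m(v)=\mathbb E[L\mid\beta=v]$ and $X^\circ=X-\mathbb EX$. The conjugate exponent of $p$ is $p'$, and $H_n$ is the $n$th harmonic number. Constants $C$, $C_p$, and those implicit in $\asymp$, $\asymp_p$, depend only on their subscripts.

### 3.2 Plug-in Estimators of AURC

Given $n$ i.i.d. observations, let $k_i$ be the rank of observation $i$, counted from the most confident. Let $L_{[k]}$ be the loss at rank $k$. Both estimators of Zhou et al. have the form
$$T_n=\frac Wn,\qquad W=\sum_{i=1}^nw_{k_i}L_i=\sum_{k=1}^nw_kL_{[k]}.\tag{2}$$
The *harmonic weights* $w_k=\sum_{j=k}^n1/j$ are their $\hat\alpha$ and give the empirical AURC $\hat A_n$. The *logarithmic weights* $w_k=\ln\frac{n+1}k$ are their $\hat\alpha'$ and give $\hat A_n'$. From now on $T_n$ denotes either estimator.

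Set $w_{n+1}=0$ and $d_k=w_k-w_{k+1}$. Since $\frac1{k+1}\le\ln(1+\frac1k)\le\frac1k$, both choices satisfy
$$\frac1{2k}\le d_k\le\frac1k.\tag{3}$$
For the same reason, the two weights at rank $k$ differ by at most $1/k$. Hence
$$|\hat A_n-\hat A_n'|\le\frac1n\sum_{k=1}^n\frac{|L_{[k]}|}k.\tag{4}$$

### 3.3 Error Metrics

The error is governed by a truncated Taylor series of $-\ln(1-v)$:
$$a_n(v)=\frac1n+\sum_{j=1}^{n-1}\frac{v^j}j,\qquad \frac1n+v\le a_n(v)\le a_n(1)=H_n.\tag{5}$$
We abbreviate $a_n(\beta)$ to $a_n$. Then $\alpha-a_n=\tau_n-1/n$, where $\tau_n=\sum_{j\ge n}\beta^j/j$. For $1\le s<\infty$,
$$\mathbb E\tau_n=\frac1n,\qquad n(1-\beta)\tau_n\le1,\qquad\|\tau_n/\beta\|_s\le\sum_{j\ge n}j^{-1-1/s}\le(1+s)n^{-1/s}.\tag{6}$$
The last bound uses $\|\beta^{j-1}\|_s\le j^{-1/s}$.

**Definition 3.1 (Rate functional).** For a function $X$ of $Z$, let
$$\|X\|_{n,p}=\begin{cases}\displaystyle\inf_{X=X'+X''}\big\{n^{-1/2}\|X'\|_2+n^{1/p-1}\|X''\|_p\big\},&1\le p\le2,\\[2mm]\max\big\{n^{-1/2}\|X\|_2,\ n^{1/p-1}\|X\|_p\big\},&2\le p<\infty,\end{cases}$$
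where $X'$ and $X''$ are functions of $Z$. Define
$$\varepsilon_{n,p}=\inf_{b\in\mathbb R}\|a_n\cdot(L-b)\|_{n,p}.$$

This is the norm that describes the $L^p$ error of a sample mean (Rosenthal, 1970; Johnson and Schechtman, 1989). A linear operator with norm at most $C$ on both $L^2$ and $L^p$ has norm at most $C$ for $\|\cdot\|_{n,p}$.

We use four standard facts.

*Sample means* (von Bahr and Esseen, 1965; Rosenthal, 1970). For $1\le p<\infty$ and i.i.d. copies $X_i$ of $X$,
$$\Big\|\frac1n\sum_{i=1}^nX_i^\circ\Big\|_p\le C_p\|X\|_{n,p}.\tag{7}$$

*Difference inequalities.* Let $V$ and $D_1,\dots,D_n$ be integrable functions of independent $Z_1,\dots,Z_n$, such that $V-D_i$ does not depend on $Z_i$. For $1<p<\infty$,
$$\|V^\circ\|_p\le C_p\Big\|\Big(\sum_iD_i^2\Big)^{1/2}\Big\|_p.\tag{8}$$
For $p=2$ this is the Efron–Stein inequality, with constant $1$. In general, the martingale differences of $V$ in the natural filtration are $\Delta_i=\mathbb E[D_i\mid\mathcal F_i]-\mathbb E[D_i\mid\mathcal F_{i-1}]$. Burkholder (1966) gives $\|V^\circ\|_p\le C_p\|(\sum\Delta_i^2)^{1/2}\|_p$. Stein (1970) gives $\|(\sum\mathbb E[D_i\mid\mathcal G_i]^2)^{1/2}\|_p\le C_p\|(\sum D_i^2)^{1/2}\|_p$ for any filtration $(\mathcal G_i)$. Together these yield (8).

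*Hardy's inequalities* (Hardy et al., 1952, Chapter IX):
$$\sum_{k\ge1}\Big(\sum_{j\ge k}\frac{x_j}j\Big)^2\le4\sum_jx_j^2,\qquad\Big\|\int_0^\beta\frac{\psi(v)}{1-v}\,dv\Big\|_2\le2\|\psi(\beta)\|_2.\tag{9}$$

*Inverse binomial moments.* For $K\sim\mathrm{Bin}(N,u)$ and integer $s\ge1$,
$$\mathbb E\frac1{K+1}=\frac{1-(1-u)^{N+1}}{(N+1)u},\qquad\mathbb E\frac1{(K+1)^s}\le\mathbb E\frac{s!}{(K+1)\cdots(K+s)}\le\frac{s!}{((N+1)u)^s}.\tag{10}$$

### 3.4 Statistical Properties

We first study the weights and the bias, and then derive the convergence rate. Given $Z_1$, we have $k_1-1\sim\mathrm{Bin}(n-1,1-\beta_1)$. Let $\bar w(v)=\mathbb E[w_{k_1}\mid\beta_1=v]$.

**Proposition 3.2 (Moments of the weights).** *For harmonic weights, $\bar w=a_n$. For both choices of weights and every $s\ge1$,*
$$\tfrac12a_n(v)\le\bar w(v)\le a_n(v),\qquad0\le\bar w'(v)\le\frac1{1-v},\qquad\mathbb E[w_{k_1}^s\mid Z_1]\le C_s\,a_n(\beta_1)^s.$$

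*Proof.* Differentiating the binomial expectation gives
$$\bar w'(v)=(n-1)\,\mathbb E\,d_{1+K},\qquad K\sim\mathrm{Bin}(n-2,1-v).\tag{11}$$
For harmonic weights, (10) shows that this equals $(1-v^{n-1})/(1-v)=a_n'(v)$. Also $\bar w(0)=w_n=1/n$, so $\bar w=a_n$. The first two bounds now follow from (3).

For the moment bound it suffices to treat harmonic weights and integer $s$.

Suppose $\beta_1=v\le1/2$. Conditionally, $\|n+1-k_1\|_{2s}\le C_s(1+nv)$ by (7), and $\|1/k_1\|_{2s}\le C_s/n$ by (10). Since $w_k\le(n+1-k)/k$, the Cauchy–Schwarz inequality and (5) give the claim.

Suppose $v>1/2$. Since $w_k\le1+\ln(n/k)$, Eq. (10) gives
$$\mathbb E[e^{w_{k_1}}\mid\beta_1=v]\le e\sum_{j=0}^{n-1}v^j\le e^{1+a_n(v)}.$$
The last step holds because the power series $\exp(\sum_{j=1}^{n-1}v^j/j)$ has nonnegative coefficients and agrees with $1/(1-v)$ up to degree $n-1$. Thus $(w_{k_1}-a_n(v))_+$ has conditional $s$th moment at most $C_s$. As $a_n(v)\ge1/2$, the claim follows. ∎

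**Proposition 3.3 (Bias).** *The bias is $B_n:=\mathbb ET_n-A=\mathbb E[(\bar w(\beta)-\alpha)L]$. For harmonic weights, $B_n=\mathbb E[(1/n-\tau_n)L]$, and $|B_n|\le C_p\,\varepsilon_{n,p}$ for every $1<p<\infty$.*

*Proof.* The formulas follow by conditioning on $Z_1$. Since $\mathbb E\tau_n=1/n$, the harmonic bias is unchanged when $L$ is replaced by $L-b$. By (5) and (6), for $2\le s<\infty$,
$$\Big\|\frac{1/n-\tau_n}{a_n}\Big\|_s\le\Big\|\frac1{1+n\beta}\Big\|_s+\Big\|\frac{\tau_n}\beta\Big\|_s\le(2+s)n^{-1/s}.$$
For $p\ge2$, apply Hölder's inequality with $s=2$. For $p<2$, write $a_n\cdot(L-b)=X'+X''$ and apply it with $s=2$ to $X'$ and with $s=p'$ to $X''$. ∎

**Proposition 3.4 (Upper bound on the fluctuations).** *For $1\le p<\infty$, $\|T_n^\circ\|_p\le C_p\,\varepsilon_{n,p}$.*

*Proof.* The sum of the weights is deterministic, so $W^\circ$ is unchanged when a constant is subtracted from $L$. It therefore suffices to prove $\|W^\circ\|_p\le C_p\,n\|X\|_{n,p}$ for $X=a_nL$. We may assume $\|L\|_p<\infty$. Put $Q=\sum_kw_k^2L_{[k]}^2$.

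*Step 1: reduction to $Q$.* Let $\nu=\lceil n/2\rceil$. Set the loss of observation $i$ to zero and move it to rank $\nu$, keeping the order of the others. The resulting value of $W$ does not depend on $Z_i$. Call it $W-D_i$. With $k=k_i$,
$$D_i=\begin{cases}w_kL_{[k]}-\sum_{j=k+1}^{\nu}d_{j-1}L_{[j]},&k\le\nu,\\[1mm] w_kL_{[k]}+\sum_{j=\nu}^{k-1}d_jL_{[j]},&k>\nu.\end{cases}\tag{12}$$
By (3), $w_j\ge(n+1-j)/(2n)$. Hence
$$d_{j-1}\le\frac2j\le\frac{8w_j}j\quad(2\le j\le\nu),\qquad d_j\le\frac2n\le\frac{4w_j}{n+1-j}\quad(j\ge\nu).$$
Apply the discrete inequality in (9) to each sum in (12), reversing the indices for the second. This gives $(\sum_iD_i^2)^{1/2}\le(1+16+8)Q^{1/2}$. By (8),
$$\|W^\circ\|_p\le C_p\|Q^{1/2}\|_p,\qquad1<p<\infty.\tag{13}$$

*Step 2: $1\le p\le2$.* We claim that $\|W^\circ\|_p\le C_pn^{1/p}\|X\|_p$. For $p=1$ this follows from the triangle inequality and $\bar w\le a_n$. For $p>1$ it follows from (13), the bound $Q^{p/2}\le\sum_i|w_{k_i}L_i|^p$, and Proposition 3.2.

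Now let $X=X'+X''$. The statistic $W$ is linear in the loss. Apply the claim with exponent $2$ to the loss $X'/a_n$ and with exponent $p$ to the loss $X''/a_n$, and take the infimum.

*Step 3: $p>2$.* Put $s=p/2$ and $Y=w_{k_1}^2L_1^2$. Let $\tilde Q$ be the value of $Q$ after $Z_1$ is replaced by an independent copy. Every other rank changes by at most one, and (3) gives $w_k\le5w_{k+1}$ for $k<n$. Thus $Q\le Y+25\tilde Q$. By exchangeability,
$$\mathbb EQ^s=n\mathbb E[YQ^{s-1}]\le C_pn\big(\mathbb EY^s+\mathbb E[Y\tilde Q^{s-1}]\big).$$
The variable $\tilde Q$ is independent of $Z_1$ and has the law of $Q$. Hölder's inequality conditional on $Z_1$ and Proposition 3.2 therefore give
$$\mathbb EQ^s\le C_p\big(n\|X\|_p^p+n\|X\|_2^2\,(\mathbb EQ^s)^{1-1/s}\big).$$
Since $\mathbb EQ^s<\infty$, this implies $\|Q^{1/2}\|_p\le C_p\max\{n^{1/p}\|X\|_p,\sqrt n\|X\|_2\}$. Now use (13). ∎

An observation affects $W$ through its own loss and by shifting the other ranks. For a lower bound we must rule out cancellation between these two effects. We do so by recovering the weighted loss from the Hájek projection with an operator that is bounded uniformly in $n$.

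**Proposition 3.5 (Inversion of the projection).** *We have $\mathbb E[W^\circ\mid Z_1]=\varphi_n(Z_1)$, where*
$$\varphi_n=\Big(\bar w(\beta)L-\int_0^\beta\bar w'(v)m(v)\,dv\Big)^\circ.\tag{14}$$
*Moreover, $\varepsilon_{n,p}\le C_p\|\varphi_n\|_{n,p}$ for $1\le p<\infty$.*

*Proof.* For $j\ne1$, let $\tilde k_j$ be the rank of observation $j$ when observation $1$ is removed. Then $w_{k_j}=w_{\tilde k_j}-d_{\tilde k_j}\mathbb I[\beta_1>\beta_j]$. Given $Z_1$ and $Z_j$, we have $\tilde k_j-1\sim\mathrm{Bin}(n-2,1-\beta_j)$. Multiplying by $L_j$, summing over $j$ and using (11) proves (14).

Write $\varphi_n=\bar w(\beta)L-M(\beta)$, where $M$ is absolutely continuous and $M'=\bar w'm$. Let $\psi(v)=\mathbb E[\varphi_n\mid\beta=v]$, so that $\psi=\bar wm-M$. Then $(M/\bar w)'=\bar w'\psi/\bar w^2$ almost everywhere. Integrating from $1/2$, with $b=M(1/2)/\bar w(1/2)$, gives
$$\bar w(\beta)(L-b)=\varphi_n+\mathcal H\varphi_n,\qquad\mathcal HX:=\int_{1/2}^\beta\frac{\bar w(\beta)\bar w'(v)}{\bar w(v)^2}\,\mathbb E[X\mid\beta=v]\,dv.$$

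We bound the kernel using Proposition 3.2 and $\bar w(v)\ge v/2$. For $\beta\le v\le1/2$ it is at most $\bar w'(v)/\bar w(v)\le4/v$. For $1/2\le v\le\beta$, put $r=(1-v)/(1-\beta)$. Then $\bar w(\beta)\le\bar w(v)+\ln r$ and $\bar w(v)\ge1/4$, so the kernel is at most $(4+16\ln r)/(1-v)$.

On either half of $(0,1)$, use as coordinate the distance $u$ to the nearer endpoint. Let $\chi(u)$ be $|\mathbb E[X\mid\beta]|$ in this coordinate, extended by zero for $u>1/2$. On that half,
$$|\mathcal HX|(u)\le\int_1^\infty(4+16\ln r)\,\chi(ru)\,\frac{dr}r.$$
Since $\|\chi(r\,\cdot)\|_s=r^{-1/s}\|\chi\|_s$, Minkowski's inequality gives $\|\mathcal HX\|_s\le(4s+16s^2)\|X\|_s$ for all $1\le s<\infty$. Hence $\mathcal H$ has norm at most $C_p$ for $\|\cdot\|_{n,p}$. Finally, $a_n\le2\bar w$. ∎

**Theorem 3.6 (Exact convergence rate of the plug-in estimators).** *For either estimator, every $n\ge2$ and every $1\le p<\infty$,*
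$$\|T_n-A\|_p\asymp_p|B_n|+\varepsilon_{n,p}.\tag{15}$$
*For the empirical AURC and $p>1$, the bias term can be omitted:*
$$\|\hat A_n-A\|_p\asymp_p\varepsilon_{n,p}.\tag{16}$$
*In each relation, if one side is infinite then so is the other.*

*Proof.* Put $V=T_n^\circ$. Then $\|T_n-A\|_p\le|B_n|+\|V\|_p\le3\|T_n-A\|_p$. By Propositions 3.3 and 3.4, it remains to prove $\varepsilon_{n,p}\le C_p\|V\|_p$. We may assume $\|V\|_p<\infty$. Proposition 3.5 then shows that $\|\varphi_n\|_p$ and $\varepsilon_{n,p}$ are finite.

We choose a function $\zeta$ of $Z$ with $\mathbb E[\varphi_n\zeta]=\|\varphi_n\|_{n,p}$, as follows.

- If $p\le2$, then $\|\cdot\|_{n,p}$ is an equivalent norm on $L^p$ for fixed $n$. By the Hahn–Banach theorem we can also require $|\mathbb E[X\zeta]|\le\|X\|_{n,p}$ for all $X$. This forces $\|\zeta\|_2\le n^{-1/2}$ and $\|\zeta\|_{p'}\le n^{-1/p'}$.
- If $p>2$, take $s\in\{2,p\}$ attaining the maximum in $\|\varphi_n\|_{n,p}$. By $L^s$ duality we can choose $\zeta$ with $\|\zeta\|_{s'}\le n^{-1/s'}$.

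Let $\Xi=\sum_i\zeta(Z_i)^\circ$. By Proposition 3.5,
$$\varepsilon_{n,p}\le C_p\,\mathbb E[\varphi_n\zeta]=C_p\,\mathbb E[V\Xi].$$
If $p>1$, both choices satisfy $n\|\zeta\|_{n,p'}\le1$. Then $\|\Xi\|_{p'}\le C_p$ by (7), and Hölder's inequality finishes the proof.

Now let $p=1$. Then $|\zeta|\le1$ and $n\mathbb E\zeta^4\le n\mathbb E\zeta^2\le1$. Applying (7) to observations $2,\dots,n$ gives $\mathbb E[\Xi^4\mid Z_1]\le C$. A decomposition $a_n\cdot(L-b)=X'+X''$ induces $V=V'+V''$, where $V'$ and $V''$ are the centered estimators for the losses $X'/a_n$ and $X''/a_n$. By Proposition 3.4,
$$\mathbb E[|V'|\Xi^2]\le\|V'\|_2\|\Xi\|_4^2\le Cn^{-1/2}\|X'\|_2.$$
By exchangeability, the Cauchy–Schwarz inequality conditional on $Z_1$, and Proposition 3.2,
$$\mathbb E[|V''|\Xi^2]\le\mathbb E\Big[|X''(Z_1)|\frac{w_{k_1}}{a_n(\beta_1)}\Xi^2\Big]+\|X''\|_1\mathbb E\Xi^2\le C\|X''\|_1.$$
Taking the infimum gives $\mathbb E[|V|\Xi^2]\le C\varepsilon_{n,1}$. Therefore
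$$\varepsilon_{n,1}^2\le C(\mathbb E[V\Xi])^2\le C\,\mathbb E|V|\cdot\mathbb E[|V|\Xi^2]\le C\|V\|_1\,\varepsilon_{n,1}.\qquad∎$$

The case $p=2$ of (16) is the formula in the introduction. The case $p=1$ of (15) determines the mean absolute error.

To obtain sharp constants we need the following refinement, proved in Appendix A.1. From here on, $\varphi_n$ denotes (14) with $\bar w=a_n$.

**Proposition 3.7 (Leading term of the MSE).** *Let $\mathbb EL^2<\infty$ and $\delta_n=\mathbb E\big[L^2\min\{1,(n(1-\beta))^{-1/2}\}\big]$. For either estimator,*
$$\Big|\sqrt n\,\|T_n-A\|_2-\|\varphi_n\|_2\Big|\le C\sqrt{\delta_n},\tag{17}$$
$$\Big|\sqrt n\,\|T_n-A\|_2-\|a_nL\|_2\Big|\le C\|L\|_2,\tag{18}$$
$$\sqrt n\,\Big\|T_n-\frac1n\sum_i\alpha_iL_i\Big\|_1\le C\|L\|_2.\tag{19}$$

In particular, $\|T_n-A\|_2\le(\|\alpha L\|_2+C\|L\|_2)/\sqrt n$ at every sample size.

### 3.5 Minimax Risk

For $1<q\le\infty$, let $\mathcal P_q$ be the set of laws of $(S,L)$ such that $S\in[0,1]$ has no atoms, $L\ge0$ and $\|L\|_q\le1$. For an estimator $T$ based on $n$ score–loss pairs, define
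$$\mathcal R_q(T)=\sup_{\mathcal P_q}\|T-A\|_{\min(q,2)},\qquad\mathcal R_{n,q}^*=\inf_T\mathcal R_q(T).$$
The influence function of the AURC is
$$\varphi=\Big(\alpha L-\int_0^\beta\frac{m(v)}{1-v}\,dv\Big)^\circ.$$
It is linear in $L$. For $q>2$, Hölder's inequality and (9) give $\|\varphi\|_2\le C_q\|L\|_q$. Thus $\kappa_q:=\sup_{\mathcal P_q}\mathbb E\varphi^2$ is finite.

**Theorem 3.8 (Minimax risk of AURC estimation).** *Let $T_n$ be either plug-in estimator.*

*(a) If $1<q<2$, then $\mathcal R_{n,q}^*\asymp_q\mathcal R_q(T_n)\asymp_qn^{1/q-1}\ln n$.*

*(b) If $q=2$, then $\sqrt n\,\mathcal R_2(T_n)=\ln n+\mathcal O(1)$, while*
$$\ln n-4\ln\ln n-\mathcal O(1)\le\sqrt n\,\mathcal R_{n,2}^*\le\ln n-\ln\ln n+\mathcal O(1).$$
*The upper bound is achieved by capping the harmonic weights at $w_{\lceil\ln n\rceil}$.*

*(c) If $2<q\le\infty$, then both $n(\mathcal R_{n,q}^*)^2$ and $n\,\mathcal R_q(T_n)^2$ converge to $\kappa_q$.*

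*Proof.* We use the van Trees inequality with a squared-cosine prior (Gill and Levit, 1995), in the following form. Let $P_\theta$ be a smooth family on an interval of length $\Delta$. Suppose the sample has Fisher information at most $I$, and $A(P_\theta)$ has a continuous derivative that is at least $D\ge0$. Then every estimator satisfies
$$\sup_\theta\mathbb E_\theta(T-A(P_\theta))^2\ge\frac{D^2}{I+4\pi^2/\Delta^2}.\tag{20}$$

**(a)** By (16) and (5), $\|\hat A_n-A\|_q\le C_qn^{1/q-1}H_n$. By (4) and Hölder's inequality, $\|\hat A_n-\hat A_n'\|_q\le C_qn^{1/q-1}$.

For the lower bound, let $S$ be uniform and compare $L=0$ with $L=n^{1/q}\mathbb I[S>1-1/n]$. The two AURC values differ by $n^{1/q-1}(1+\ln n)$. If the same scores are used, the two samples coincide with probability $(1-1/n)^n\ge1/4$. Under one of the two laws, any estimator therefore has mean absolute error at least one eighth of this difference.

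**(b)** We have $\sup_{\mathcal P_2}\|a_nL\|_2=a_n(1)=H_n$, so (18) gives the statement about $T_n$.

Let $k_0=\lceil\ln n\rceil$, and let $\tilde T_n$ use the capped harmonic weights $\min\{w_k,w_{k_0}\}$. Their increments lie in $[0,1/k]$. Identity (12) holds for any weights and any $\nu$. Taking $\nu=n$ and applying (9) gives $\sum_iD_i^2\le(w_{k_0}+4)^2\sum_iL_i^2$. By the Efron–Stein inequality, on $\mathcal P_2$,
$$n\operatorname{Var}\tilde T_n\le(w_{k_0}+4)^2\le(\ln n-\ln\ln n+5)^2.$$
Next, (9) gives $\sum_{k<k_0}(w_k-w_{k_0})^2\le4k_0$. By the Cauchy–Schwarz inequality, $\mathbb E|\tilde T_n-\hat A_n|\le2\sqrt{k_0/n}$. Proposition 3.3 and (6) give $|\mathbb E\hat A_n-A|\le4/\sqrt n$. Hence
$$n\,\mathcal R_2(\tilde T_n)^2\le(\ln n-\ln\ln n+5)^2+C\ln n,$$
which proves the upper bound.

For the lower bound, take $n$ large and set $\eta=1/\ln n$ and $\lambda=(\ln n)^4/n$. Let $S$ be uniform and let $\xi$ be an independent Bernoulli$(\theta)$ variable. Put
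$$L=(\lambda\eta)^{-1/2}\,\xi\,\mathbb I[S>1-\lambda],\qquad\theta\in[\eta-\eta^2,\eta].$$
Then $\mathbb EL^2=\theta/\eta\le1$ and $A(P_\theta)=\theta(\lambda/\eta)^{1/2}(1+\ln(1/\lambda))$. The Fisher information of the sample is $n\lambda/(\theta(1-\theta))\le n\lambda/(\eta(1-\eta)^2)$. By (20),
$$n(\mathcal R_{n,2}^*)^2\ge\frac{(1+\ln(1/\lambda))^2}{(1-\eta)^{-2}+4\pi^2/(n\lambda\eta^3)}\ge\frac{(\ln n-4\ln\ln n)^2}{1+C/\ln n}.$$
Taking square roots gives the claim.

**(c)** Since $(1-v)^{-1}-a_n'(v)=v^{n-1}/(1-v)$, inequality (9) gives
$$\|\varphi-\varphi_n\|_2\le\|(\tau_n-1/n)L\|_2+2\|\beta^{n-1}L\|_2.$$
These two norms and $\sqrt{\delta_n}$ all have the form $\|u_n(\beta)L\|_2$, where $u_n\to0$ in $L^r(0,1)$ for every finite $r$. By Hölder's inequality, they tend to zero uniformly on $\mathcal P_q$. Thus (17) gives $n\,\mathcal R_q(T_n)^2\to\kappa_q$.

For the lower bound, fix $P\in\mathcal P_q$ with $L$ bounded and $\|L\|_q<1$. Let $h(Z)$ be bounded, with $\mathbb Eh=0$ and $\mathbb Eh^2=1$. For small $|\theta|$, the law $dP_\theta=(1+\theta h)\,dP$ belongs to $\mathcal P_q$.

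Put $\bar h(v)=\mathbb E[h\mid\beta>v]$. Under $P_\theta$, a score with $P$-percentile $v$ is exceeded with probability $(1-v)(1+\theta\bar h(v))$. With expectations taken under $P$,
$$A(P_\theta)=\mathbb E\big[(1+\theta h)L\{\alpha-\ln(1+\theta\bar h(\beta))\}\big].$$
This is continuously differentiable near zero. By Fubini's theorem, its derivative at zero is $\mathbb E[h\alpha L]-\mathbb E[L\bar h(\beta)]=\mathbb E[h\varphi]$. The information per observation, $\mathbb E[h^2/(1+\theta h)]$, tends to $1$ as $\theta\to0$.

Apply (20) on an interval of length $\Delta$ around zero, replacing $h$ by $-h$ if necessary. Letting $n\to\infty$ and then $\Delta\to0$ gives
$$\liminf_n n(\mathcal R_{n,q}^*)^2\ge(\mathbb E[h\varphi])^2.$$
The supremum of the right side over $h$ is $\mathbb E\varphi^2$.

For a general law in $\mathcal P_q$, the losses $(1-1/j)\min(L,j)$ are bounded, have $L^q$ norm below one, and converge to $L$ in $L^q$. Their influence functions therefore converge to $\varphi$ in $L^2$. Hence the lower limit is at least $\kappa_q$. ∎

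## 4 Examples

We apply the results to the two losses in the experiments of Zhou et al.

**The 0/1 loss.** Minimizing over $b$ in (16) with $p=2$ gives, for every classifier,
$$\mathbb E(\hat A_n-A)^2\asymp\frac1n\min\big\{\mathbb E[a_n^2L],\ \mathbb E[a_n^2(1-L)]\big\}.$$
The worst case can be found explicitly. The proof is in Appendix A.2.

**Proposition 4.1 (Minimax constant for bounded losses).**
$$\kappa_\infty=\max_{0\le s\le t}\Big\{s^2e^{-s}+\tfrac12(t^2+t+1-2st)e^{-t}-\big(se^{-s}-\tfrac12te^{-t}\big)^2\Big\}.\tag{21}$$
*For a maximizing pair $(s,t)$, the supremum defining $\kappa_\infty$ is attained by a 0/1 loss. Its error probability is $1$ for $\alpha<s$, $0$ for $s\le\alpha<t$, and $1/2$ for $\alpha\ge t$.*

Numerical evaluation of (21) gives $\kappa_\infty\approx0.542$, at $(s,t)\approx(1.67,2.87)$. The perturbations $(1+\theta h)P$ of a 0/1 law are again 0/1 laws. The proof of Theorem 3.8(c) therefore gives the same minimax constant for the class of 0/1 losses.

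**The cross-entropy loss.** Theorem 3.8(b) rules out the rate $\sqrt{\ln(n)/n}$ as a uniform guarantee under two moments, for any estimator. For the plug-in estimators it also fails at a fixed distribution.

**Proposition 4.2 (A square-integrable loss with slow convergence).** *There is a binary classification problem with cross-entropy loss, maximum softmax probability as score, and $\mathbb EL^2<\infty$, with the following property. For neither estimator, and for no $\gamma<1$, is $T_n-A$ of order $\mathcal O_P((\ln n)^\gamma/\sqrt n)$.*

*Proof.* Let $x$ be standard exponential and let the label be an independent fair coin. Let the classifier have logit
$$z(x)=\frac{e^{x/2}}{\sqrt{3+x}\,\ln(3+x)}.$$
Since $(\ln z)'>\frac12-\frac16-\frac13=0$, the score $1/(1+e^{-z(x)})$ is strictly increasing in $x$. Hence $\alpha=x$.

The loss is $\ln(1+e^{\sigma z(x)})$ for an independent fair sign $\sigma$. It has the form $c(x)+\sigma z(x)/2$ and is at most $z(x)+\ln2$. It is square-integrable because
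$$\mathbb Ez(x)^2=\int_0^\infty\frac{dx}{(3+x)\ln^2(3+x)}<\infty.$$

Suppose the rate holds for some $0\le\gamma<1$, and put $t_n=\sqrt n(\ln n)^\gamma$. By (19), $\sum_i(x_iL_i-A)=\mathcal O_P(t_n)$. Reversing all the signs preserves the law. Subtracting the two sums gives $\sum_i\sigma_ix_iz(x_i)=\mathcal O_P(t_n)$.

Given the $x_i$, the Paley–Zygmund inequality shows that the square of this sum is at least $\frac12\sum_ix_i^2z(x_i)^2$ with probability at least $1/12$. Therefore $\sum_ix_i^2z(x_i)^2=\mathcal O_P(t_n^2)$.

Now keep only the terms with $x_i\le\frac12\ln n$. Their sum has mean
$$n\int_0^{(\ln n)/2}\frac{x^2\,dx}{(3+x)\ln^2(3+x)}\asymp\frac{n\ln^2n}{(\ln\ln n)^2}$$
for large $n$. Each term is at most $\sqrt n\ln^2n$, so the variance is at most $\sqrt n\ln^2n$ times the mean. By Chebyshev's inequality, the ratio of the sum to its mean tends to $1$ in probability. The mean divided by $t_n^2$ tends to infinity, which is a contradiction. ∎

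## 5 Conclusion and Future Work

At every sample size and in every $L^p$, a plug-in AURC estimator fluctuates at the scale set by the weighted loss $a_n(\beta)(L-b)$, with the best centering $b$. Both estimators are minimax rate-optimal under every moment bound of order $q>1$, and they attain the optimal leading constant for $q\ge2$.

Two questions remain open. We locate the coefficient of $\ln\ln n$ in Theorem 3.8(b) only between $1$ and $4$. We also do not treat the version of the AURC in which tied scores are accepted or rejected together.

## References

Burkholder, D. L. (1966). Martingale transforms. *Annals of Mathematical Statistics*, 37.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, 44.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Annals of Statistics*, 18.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9.

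El-Yaniv, R. and Wiener, Y. (2010). On the foundations of noise-free selective classification. *Journal of Machine Learning Research*, 11.

Franc, V., Prusa, D., and Voracek, V. (2023). Optimal strategies for reject option classifiers. *Journal of Machine Learning Research*, 24.

Geifman, Y., Uziel, G., and El-Yaniv, R. (2019). Bias-reduced uncertainty estimation for deep neural classifiers. In *International Conference on Learning Representations*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Gribkova, N. and Zitikis, R. (2017). Weighted allocations, their concomitant-based estimators, and asymptotics. arXiv:1710.03305.

Guan, M. (2026). Denoised IPW: efficient covariate adjustment for rank-weighted average treatment effects in randomized experiments. arXiv:2612.35511.

Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics*, 39.

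Hardy, G. H., Littlewood, J. E., and Pólya, G. (1952). *Inequalities*, 2nd edition. Cambridge University Press.

Ionides, E. L. (2008). Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17.

Johnson, W. B. and Schechtman, G. (1989). Sums of independent random variables in rearrangement invariant function spaces. *Annals of Probability*, 17.

Mason, D. M. and Shorack, G. R. (1992). Necessary and sufficient conditions for asymptotic normality of L-statistics. *Annals of Probability*, 20.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8.

Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.

Stigler, S. M. (1969). Linear functions of order statistics. *Annals of Mathematical Statistics*, 40.

van Zwet, W. R. (1984). A Berry–Esseen bound for symmetric statistics. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 66.

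von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36.

Yadlowsky, S., Fleming, S., Shah, N., Brunskill, E., and Wager, S. (2021). Evaluating treatment prioritization rules via rank-weighted average treatment effects. arXiv:2111.07966.

Yang, S. S. (1981). Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *Journal of the American Statistical Association*, 76.

Zhou, H., Van Landeghem, J., Popordanoska, T., and Blaschko, M. B. (2025). A novel characterization of the population area under the risk coverage curve (AURC) and rates of finite sample estimators. In *International Conference on Machine Learning*. arXiv:2410.15361.

## A Appendix

### A.1 Additional Proofs

*Proof of Proposition 3.7.* By (10) and Jensen's inequality,
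$$\mathbb E\sum_kk^{-1/2}L_{[k]}^2=n\,\mathbb E[k_1^{-1/2}L_1^2]\le n\delta_n.\tag{22}$$
We first show that
$$\Big\|T_n-A-\frac1n\sum_i\varphi_n(Z_i)\Big\|_2^2\le\frac{C\delta_n}n.\tag{23}$$
By (4), the Cauchy–Schwarz inequality and (22), $\|\hat A_n-\hat A_n'\|_2^2\le(\sum_kk^{-3/2})\delta_n/n$. So it suffices to treat harmonic weights.

*Bias.* Since $\delta_n\ge n^{-1/2}\mathbb EL^2$, we have $(\mathbb EL/n)^2\le\delta_n/n$. By the Cauchy–Schwarz inequality and (6),
$$(\mathbb E[\tau_nL])^2\le\delta_n\,\mathbb E\big[\tau_n^2(1+n(1-\beta))\big]\le\delta_n(\mathbb E\tau_n^2+\mathbb E\tau_n)\le10\delta_n/n.$$
Thus $B_n^2\le C\delta_n/n$.

*Nonlinear part.* Let $\mathbb E_i$ denote integration over $Z_i$. The operator $(1-\mathbb E_i)(1-\mathbb E_j)$ is the orthogonal projection onto the Hoeffding components that involve both $i$ and $j$. Suppose that $W-D_{ij}$ is a sum of terms, each free of $Z_i$ or free of $Z_j$. Then
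$$\Big\|W^\circ-\sum_i\varphi_n(Z_i)\Big\|_2^2\le\sum_{i<j}\|(1-\mathbb E_i)(1-\mathbb E_j)W\|_2^2\le\mathbb E\sum_{i<j}D_{ij}^2.$$

To find $D_{ij}$, let $K_l$ count the observations other than $i,j$ that are more confident than observation $l$. Then
$$w_{k_i}=H_n-H_{K_i}-\frac{\mathbb I[\beta_j>\beta_i]}{K_i+1},$$
and symmetrically for $j$. For $l\ne i,j$, with $I_i=\mathbb I[\beta_i>\beta_l]$ and $I_j=\mathbb I[\beta_j>\beta_l]$,
$$w_{k_l}=H_n-H_{K_l}-\frac{I_i+I_j}{K_l+1}+\frac{I_iI_j}{(K_l+1)(K_l+2)}.$$
With $k=\max(k_i,k_j)$, we may therefore take
$$D_{ij}=-\frac{L_{[k]}}{k-1}+\sum_{r>k}\frac{L_{[r]}}{(r-1)(r-2)}.$$
There are $k-1$ pairs with a given value of $k$, and the coefficients in the last sum total at most $1/(k-1)$. By the Cauchy–Schwarz inequality,
$$\sum_{i<j}D_{ij}^2\le2\sum_{k\ge2}\frac{L_{[k]}^2}{k-1}+2\sum_{k\ge2}\sum_{r>k}\frac{L_{[r]}^2}{(r-1)(r-2)}\le8\sum_k\frac{L_{[k]}^2}k.$$
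By (22), the expectation is at most $8n\delta_n$. This proves (23), and (17) follows.

By (9), $\|\varphi_n-(a_nL)^\circ\|_2\le2\|L\|_2$. Also $|\mathbb E[a_nL]|\le(\sqrt2+1/n)\|L\|_2$ and $\delta_n\le\mathbb EL^2$. Together with (17), these bounds give (18). Together with (23), they give
$$\Big\|T_n-A-\frac1n\sum_i(a_n(\beta_i)L_i)^\circ\Big\|_2\le\frac{C\|L\|_2}{\sqrt n}.$$
Replacing $a_n$ by $\alpha$ changes this centered average by at most $2\|(\tau_n-1/n)L\|_1\le8\|L\|_2/\sqrt n$ in $L^1$. This proves (19). ∎

### A.2 The Minimax Constant for Bounded Losses

*Proof of Proposition 4.1.* The variable $\alpha$ is standard exponential. For $L\in[0,1]$, put
$$\rho(u)=\mathbb E[L\mid\alpha=u]-\tfrac12,\qquad J(u)=\int_0^u\rho.$$
Then $|\rho|\le1/2$ and $\varphi=U^\circ$, where $U=\alpha(L-\frac12)-J(\alpha)$.

*Step 1: a formula for the variance.* Let $F(u)=1-(1-u)e^{-u}$. Then $F(0)=0$, $F>0$ on $(0,\infty)$, $F(\infty)=1$ and $F'(u)=(2-u)e^{-u}$. Integration by parts gives
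$$\mathbb E[\alpha\rho(\alpha)]=\mathbb E[(\alpha-1)J(\alpha)],\qquad2\,\mathbb E[\alpha\rho(\alpha)J(\alpha)]=\mathbb E[(\alpha-1)J(\alpha)^2].$$
Since $(L-\frac12)^2\le\frac14$ and $\mathbb E\alpha^2=2$, we obtain
$$\mathbb EU=-\int_0^\infty JF',\qquad\mathbb EU^2\le\frac12+\int_0^\infty J^2F',$$
with equality for 0/1 losses.

Next, $\int JF'=\int\rho(1-F)$ and $\int J^2F'=2\int\rho J(1-F)$. Put $Y(u)=\int_0^uF\rho$. Then
$$\int J^2F'-\Big(\int JF'\Big)^2=2\iint_{v<u}\rho(v)F(v)\,\rho(u)(1-F(u))\,dv\,du=\int\Big(\frac1F-1\Big)(Y^2)'.$$
Integrate by parts once more. The boundary term at zero vanishes because $Y=\mathcal O(u^2)$ and $F\sim2u$. The one at infinity vanishes because $Y=\mathcal O(u)$ and $1-F$ decays exponentially. Hence
$$\mathbb E\varphi^2\le\frac12+\int_0^\infty\frac{(2-u)e^{-u}}{F(u)^2}\,Y(u)^2\,du,\tag{24}$$
with equality for 0/1 losses.

*Step 2: maximization.* The function $\Gamma(u)=\int_0^uF=u(1-e^{-u})$ increases strictly from $0$ to $\infty$. We have $Y(0)=0$ and $|Y(u)-Y(v)|\le\frac12|\Gamma(u)-\Gamma(v)|$. Define $s\le t$ by
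$$\Gamma(t)=2\Gamma(s)=2|Y(2)|+\Gamma(2),$$
and put
$$Y^*(u)=\tfrac12\min\big\{\Gamma(u),\ (\Gamma(t)-\Gamma(u))_+\big\}.$$
For $u\le2$, comparing $Y(u)$ with $Y(0)$ and with $Y(2)$ gives $|Y(u)|\le Y^*(u)$. For $u\ge2$, comparing it with $Y(2)$ gives $|Y(u)|\ge Y^*(u)$. The coefficient of $Y^2$ in (24) is positive for $u<2$ and negative for $u>2$. So replacing $Y$ by $Y^*$ does not decrease the right side.

The function $Y^*$ corresponds to $\rho=\frac12$ on $[0,s)$, $\rho=-\frac12$ on $[s,t)$ and $\rho=0$ on $[t,\infty)$. This is the 0/1 law described in the proposition. On these three intervals, $U$ equals $0$, $-s$ and $\alpha(L-\frac12)+t/2-s$, respectively. Direct integration gives
$$\mathbb EU=-se^{-s}+\tfrac12te^{-t},\qquad\mathbb EU^2=s^2e^{-s}+\tfrac12(t^2+t+1-2st)e^{-t}.$$
Thus $\mathbb E\varphi^2$ for this law is the expression in (21).

Every pair $0\le s\le t$ defines a law in $\mathcal P_\infty$, so the supremum of that expression is $\kappa_\infty$. It is attained because $|Y(2)|\le\Gamma(2)/2$ confines the pairs constructed above to a compact set. ∎
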